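# Locating the Optimal Extreme Point of a Bilevel Linear Program with Bottleneck Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimistic bilevel problem over a polytope is considered, in which the leader minimizes a sum of two bottleneck functions and the follower minimizes one. Mathur and Puri showed that some extreme point is optimal and proposed to find it by ranking. It is shown here that an optimal extreme point belongs to an explicit list, each member of which is found by one linear program. This gives a polynomial algorithm when the leader's constraint matrix has rank at most one, and in particular for one leader variable. With two leader variables the decision problem is NP-complete, even if the follower solves a time minimizing transportation problem. For a totally unimodular follower matrix and a fixed number of leader variables, the algorithm is pseudo-polynomial. When the two players share the routes of a transportation problem and the leader has $N(1)$ of them, it takes time $3^{N(1)}$ up to a polynomial factor. Under the Strong Exponential Time Hypothesis, the exponents of these last two bounds are best possible.

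## 1. INTRODUCTION

In a bilevel program a leader fixes some of the variables, and a follower then chooses the rest according to his own objective. Such problems are difficult even with linear data. Jeroslow [14] proved the linear case NP-hard, and Sugishita and Carvalho [22] have shown that it is NP-complete with a single leader variable. Polynomial algorithms are known when the follower has a fixed number of variables or of constraints (Deng [6], Ketkov and Prokopyev [15]). Buchheim and Duer [2] have studied the parameterized complexity of these cases.

Bottleneck functions measure the completion time of simultaneous activities, as in Hammer's time minimizing transportation problem [11]. Two-level transportation models involving time appear in Duca and Lupşa [7] and Sonia et al. [21]. Mathur and Puri [17] introduced the problem

$$\min_X\; F(X,Y)=G(X,Y)+H(X,Y), \tag{P1}$$

where $Y$ solves

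$$\min_Y\; T(X,Y)\quad\text{subject to}\quad AX+BY=b,\quad X,Y\ge 0, \tag{P2}$$

and $G,H,T$ are bottleneck functions. Their main result [17, Theorem 2] is that some extreme point of the constraint region is optimal. Their algorithm ranks the extreme points until a feasible one appears, and they left open whether an efficient method exists.

Calvete and Galé [3] and Calvete et al. [4] later established the extreme point property for quasiconcave objectives with unique inner solutions. These theorems do not say which extreme points need to be examined. Bilevel assignment problems with bottleneck objectives were studied by Gassner and Klinz [10], and Fischer et al. [8] proved the optimistic bottleneck case NP-complete. Hardness with an unrestricted number of leader variables is therefore not claimed as new here.

This paper replaces the set of all extreme points in the theorem of [17] by an explicit list (Theorem 2), and determines how far the resulting algorithm can be improved. Let $N(1)$ be the number of leader variables and $L$ the input length. For an integer matrix $A$ with columns $A_i$, put

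$$\mu(A)=\prod_{i=1}^{N(1)}\bigl(2\|A_i\|_1+1\bigr).$$

The following results hold for a non-empty bounded constraint region, under the assumptions of Section 2.

1. If $\operatorname{rank}A\le1$, (P1) is solved by a number of linear programs quadratic in the number of variables. For $N(1)=2$ its decision version is NP-complete, even when (P2) is a time minimizing transportation problem.
2. If $B$ is totally unimodular, (P1) is solved in time $\mu(A)L^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH), time $\mu(A)^{1-\varepsilon}L^{O(1)}$ is impossible for every $\varepsilon>0$, even for $N(1)=2$ and a transportation follower.
3. If $[A\ B]$ is totally unimodular, (P1) is solved in time $3^{N(1)}L^{O(1)}$. Under SETH the base 3 cannot be lowered, even when all the variables are routes of one transportation problem.

Section 2 describes the problem and Section 3 constructs the list. The lower bounds are proved in Section 4, and the algorithm is given in Section 5.

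## 2. DETAILS OF THE PROBLEM

Let $A\in\mathbb Z^{m\times N(1)}$, $B\in\mathbb Z^{m\times N(2)}$, $b\in\mathbb Z^m$ and $n=N(1)+N(2)$. Write

$$S=\{(X,Y)\ge0: AX+BY=b\}.$$

Given non-negative rational weights $g_i,g'_j$, define

$$G(X,Y)=\max\bigl(\{0\}\cup\{g_i:x_i>0\}\cup\{g'_j:y_j>0\}\bigr).$$

The functions $H$ and $T$ are defined in the same way from weights $h_i,h'_j$ and $t_i,t'_j$.

A point $(X,Y)\in S$ is *feasible for* (P1) if $Y$ is optimal for (P2) at $X$. As in [17], $F$ is minimized over all feasible points, which is the optimistic convention. The *decision version* asks whether the optimal value is at most a given number.

### Assumptions

As in [17], it is assumed that

(i) $S$ is non-empty and bounded;

(ii) $t'_j>\max_i t_i$ for every $j$.

The other conditions listed in [17] are not imposed. The hard instances below nevertheless satisfy $\operatorname{rank}B=m<N(2)$. They do not satisfy $\operatorname{rank}A=m$, but neither do the two examples of [17].

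### Some Remarks and Observations

(a) Since $F$ and $T$ take finitely many values, (P1) has an optimal solution.

(b) By (ii), replacing every $t_i$ by zero does not change the optimal solutions of (P2). This replacement is made in Sections 3 and 5.

(c) For $\tau>0$, let $K(\tau)$ be the cone generated by the columns $B_j$ with $t'_j<\tau$. The empty set generates $\{0\}$. A point $(X,Y)\in S$ with $T(X,Y)=\tau$ is feasible for (P1) if and only if

$$\tau=0\qquad\text{or}\qquad b-AX\notin K(\tau). \tag{1}$$

Indeed, $b-AX\in K(\tau)$ says exactly that the follower has a response with value below $\tau$. Condition (1) is checked by one linear program, as in [17, Theorem 3].

(d) Let $\Gamma_G,\Gamma_H,\Gamma_T$ consist of zero and the weights of $G,H,T$ respectively. Their members are called *levels*. For levels $\gamma,\eta,\tau$, the set

$$S(\gamma,\eta,\tau)=\{(X,Y)\in S: G\le\gamma,\ H\le\eta,\ T\le\tau\}$$

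is obtained by setting certain variables to zero. Hence it is a face of $S$, possibly empty.

(e) An instance has a *transportation follower* if two conditions hold. Its equations are the supply and demand equations of a balanced transportation problem, with one redundant equation deleted, and the columns of $B$ are routes. A leader variable may then use up supplies and demands at several places. The instance is in *route form* if the columns of $A$ are routes as well, and each route belongs to exactly one player. In the first case $B$ is totally unimodular, and in the second so is $[A\ B]$.

## 3. SOME RESULTS

### Notations

$\hat B$: the matrix $B$, with $m-\operatorname{rank}B$ unit columns appended so that its rank is $m$.

$U$: the set of vectors $u\in\mathbb Z^m$ defined by

$$u^{\top}w=\pm\det[\hat B_{j_1},\dots,\hat B_{j_{m-1}},w]\qquad(w\in\mathbb R^m),$$

for all choices of sign and of $m-1$ linearly independent columns of $\hat B$.

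A *test set* is a non-empty finite set $D\subset\mathbb Q^{N(1)}$ such that every vector $A^{\top}u$, $u\in U$, is a non-negative multiple of a member of $D$.

The first result is a standard form of Farkas' lemma (compare [20, Theorem 7.1]).

**Theorem 1.** *Let $\tau>0$ and $w\notin K(\tau)$. Then some $u\in U$ satisfies $u^{\top}w<0$ and $u^{\top}B_j\ge0$ for all $j$ with $t'_j<\tau$.*

**Proof.** Farkas' lemma gives a vector $u^0\in\mathbb R^m$ satisfying these inequalities. For every column of $\hat B$ choose $\sigma_j=\pm1$ so that $\sigma_j(u^0)^{\top}\hat B_j\ge0$, taking $\sigma_j=1$ for the generators of $K(\tau)$.

The cone $\{u:\sigma_ju^{\top}\hat B_j\ge0\text{ for all }j\}$ contains $u^0$. It is pointed because $\hat B$ has rank $m$. Each of its extreme rays is orthogonal to $m-1$ independent columns, and so is generated by a member of $U$. As $u^0$ is a non-negative combination of these generators, one of them has $u^{\top}w<0$. ∎

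The next theorem strengthens [17, Theorem 2].

**Theorem 2.** *Let $D$ be a test set. For each non-empty face $S(\gamma,\eta,\tau)$ and each $d\in D$, let $Z(\gamma,\eta,\tau,d)$ be any extreme point of that face which maximizes $d^{\top}X$.*

*If (P1) has a feasible point with $G\le\gamma$ and $H\le\eta$, then $Z(\gamma,\eta,\tau,d)$ is feasible for some $\tau\in\Gamma_T$ and $d\in D$. In particular, this list of at most $(n+1)^3|D|$ extreme points of $S$ contains an optimal solution of (P1).*

**Proof.** Let $(\bar X,\bar Y)$ be the given feasible point and put $\tau=T(\bar X,\bar Y)$. Then $(\bar X,\bar Y)\in S(\gamma,\eta,\tau)$. If $\tau=0$, every point of this face is feasible by (1).

Suppose $\tau>0$. By (1) and Theorem 1, there is $u\in U$ which is non-negative on $K(\tau)$ and has $u^{\top}(b-A\bar X)<0$. Write $A^{\top}u=cd$ with $c\ge0$ and $d\in D$, and let $(X,Y)=Z(\gamma,\eta,\tau,d)$. Then

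$$u^{\top}(b-AX)=u^{\top}b-c\,d^{\top}X\le u^{\top}b-c\,d^{\top}\bar X<0.$$

Therefore $b-AX\notin K(\tau)$, and every response to $X$ has $T\ge\tau$. Since $T(X,Y)\le\tau$, the point $(X,Y)$ is feasible.

For the last assertion, take $\gamma$ and $\eta$ to be the values of $G$ and $H$ at an optimal solution. ∎

**Theorem 3.** *A test set can be written down as follows.*

*(a) If $\operatorname{rank}A\le1$, with $|D|\le2$.*

*(b) If $B$ is totally unimodular, with $|D|=\mu(A)$.*

*(c) If $[A\ B]$ is totally unimodular, with $|D|=3^{N(1)}$.*

*(d) If $\operatorname{rank}B=m$, with $|D|\le2\binom{N(2)}{m-1}$.*

**Proof.** (a) Take $D=\{d,-d\}$, where $d$ spans the row space of $A$.

(b) The matrix $\hat B$ is totally unimodular, and the entries of $u\in U$ are, up to sign, minors of $\hat B$. Hence $|u^{\top}A_i|\le\|A_i\|_1$. Take all integer vectors $d$ with $|d_i|\le\|A_i\|_1$ for every $i$.

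(c) Here $u^{\top}A_i$ is, up to sign, a minor of the totally unimodular matrix $[A\ \hat B]$. Take $D=\{-1,0,1\}^{N(1)}$.

(d) Take $D=\{A^{\top}u:u\in U\}$. ∎

## 4. THE PROBLEM WITH A TRANSPORTATION FOLLOWER

In this section satisfiability is reduced to (P1). The reduction uses several earlier ideas:

- Polynomials with non-positive nonlinear coefficients are represented by bipartite networks, as in Rhys [19] and Balinski [1].
- One parameter can make exponentially many cuts minimal, as Carstensen [5] showed.
- Comparing two cut functions is hard (McCormick [18]).
- A variable and its complement are given separate copies, as in roof duality [12].
- A truth assignment is stored in the digits of a leader variable, as in [22].
- Boolean variables are grouped to obtain a sharp base, as in [16].

What is required in addition is a parametric network which can single out every assignment while the coefficients of the parameters remain nearly as small as possible.

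### Notations

For a finite set $V$, a vector $z\in\{0,1\}^V$ and $M\subseteq V$, write $z^M=\prod_{v\in M}z_v$.

A *selector* for $\nu$ Boolean variables consists of a map $\delta:\{0,1\}^V\to\{0,1\}^\nu$, an integer $\Xi$, and a function

$$\Phi(z,\xi)=\sum_{v\in V}(\ell_v-a_v^{\top}\xi)z_v-\sum_{|M|=2}c_Mz^M,\qquad \xi\in\mathbb R^p. \tag{2}$$

The data are integers, with $c_M\ge0$ and $\sum_va_v=0$. It is required that for every $\sigma\in\{0,1\}^\nu$ there be an integer vector $\xi\in[0,\Xi]^p$ such that every minimizer $z$ of $\Phi(\cdot,\xi)$ has $\delta(z)=\sigma$. Such a $\xi$ is said to *select* $\sigma$.

The selector has *locality* $\kappa$ if each component of $\delta$ depends on at most $\kappa$ of the $z_v$.

**Theorem 4.** *The following selectors can be constructed in time polynomial in $\nu$.*

*(a) For fixed $s\ge1$, a selector of locality $2^s-1$ with $p=1$ and*

$$0<\sum_v|a_v|\le2^{(s+3)\lceil\nu/s\rceil}.$$

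*(b) For fixed $\lambda\ge1$ and $s=\lfloor\lambda\log_23\rfloor$, a selector of locality $2\lambda$ with $p=\lambda\lceil\nu/s\rceil$. Each $\xi_i$ occurs with just two of the $z_v$, with coefficients $+1$ and $-1$, and these $p$ pairs are disjoint.*

**Proof.** (a) Put $q=2^s$, $r=\lceil\nu/s\rceil$, $\theta=8q$ and $\theta_i=\theta^{r-i}$ for $1\le i\le r$. Then

$$(q-1)\sum_{j>i}\theta_j\le\frac{q-1}{\theta-1}\,\theta_i\le\frac{\theta_i}{8}. \tag{3}$$

Take binary variables $z_{il},z'_{il}$ for $1\le i\le r$ and $1\le l\le q-1$. Define

$$\alpha_i=\sum_lz_{il},\qquad Q_i=\sum_l(2l-1)z_{il},$$

and define $\alpha'_i,Q'_i$ by the same formulas with $1-z'_{il}$ in place of $z_{il}$. The map $\delta$ writes each $\alpha_i$ with $s$ binary digits and retains the first $\nu$ of the $rs$ digits. Let

$$\Psi=\sum_{i=1}^r\theta_i\Bigl[\theta_iQ_i-2\alpha_i\Bigl(\xi-\sum_{j<i}\theta_j\alpha'_j\Bigr)+\theta_iQ'_i-2\alpha'_i\Bigl(\xi-\sum_{j<i}\theta_j\alpha_j\Bigr)\Bigr].$$

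Obtain $\Phi$ from $\Psi$ by expanding and discarding the terms free of the binary variables.

Products of binary variables arise only from positive multiples of $z_{il}(1-z'_{jl'})$, so $c_M\ge0$. The coefficient $a_v$ is $2\theta_i$ for $z_{il}$ and $-2\theta_i$ for $z'_{il}$. Hence $\sum_va_v=0$ and

$$\sum_v|a_v|=4(q-1)\sum_i\theta_i\le\theta^r=2^{(s+3)r}.$$

Given $\sigma$, choose digits $\alpha_i^*\in\{0,\dots,q-1\}$ representing it. Put $\xi=\sum_i\theta_i\alpha_i^*$, which is at most $\Xi=\theta^r$. Write

$$e_i=\alpha_i-\alpha_i^*,\qquad e'_i=\alpha'_i-\alpha_i^*,\qquad \rho_i=\sum_{j>i}\theta_j\alpha_j^*.$$

By (3), $0\le\rho_i\le\theta_i/8$. Also

$$\xi-\sum_{j<i}\theta_j\alpha'_j=\theta_i\alpha_i^*+\rho_i-\sum_{j<i}\theta_je'_j.$$

Consider the reference point at which $z_{il}=1-z'_{il}=1$ exactly for $l\le\alpha_i^*$, and let $\Psi^*$ be the value of $\Psi$ there. One always has $Q_i\ge\alpha_i^2$, with equality at the reference point. So the sum of the first two terms in the $i$th bracket exceeds its reference value by at least

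$$\theta_ie_i^2-2e_i\rho_i+2\alpha_i\sum_{j<i}\theta_je'_j\;\ge\;\tfrac34\theta_i|e_i|-2(q-1)\sum_{j<i}\theta_j|e'_j|.$$

Here $e_i^2\ge|e_i|$ has been used. The same bound holds for the last two terms, with $e$ and $e'$ interchanged. Multiplying by $\theta_i$, summing, and applying (3) gives

$$\Psi-\Psi^*\ge\sum_j\theta_j(|e_j|+|e'_j|)\Bigl[\tfrac34\theta_j-2(q-1)\sum_{i>j}\theta_i\Bigr]\ge\tfrac12\sum_j\theta_j^2(|e_j|+|e'_j|).$$

Thus every minimizer has $\alpha_i=\alpha_i^*$ for all $i$, and $\xi$ selects $\sigma$.

(b) Take binary variables $z_i,z'_i$ for $1\le i\le p$, and put $\beta_i=z_i-z'_i$. Let

$$\Phi=\sum_i\bigl[\beta_i^2+(2-\xi_i)\beta_i\bigr].$$

This has the form (2), because $\beta_i^2=z_i+z'_i-2z_iz'_i$.

Given $\beta^*\in\{-1,0,1\}^p$, put $\xi_i=2+2\beta_i^*$, so that $\Xi=4$ suffices. Then

$$\Phi=\sum_i\bigl[(\beta_i-\beta_i^*)^2-(\beta_i^*)^2\bigr],$$

and every minimizer has $\beta=\beta^*$.

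Since $3^\lambda\ge2^s$, there is a map of $\{-1,0,1\}^\lambda$ onto $\{0,1\}^s$. Define $\delta$ by applying it to consecutive groups of $\lambda$ components of $\beta$ and retaining the first $\nu$ digits. ∎

**Theorem 5.** *Fix $k$ and one of the selector families of Theorem 4. From a $k$-CNF formula in $\nu$ variables and an integer $R\ge2$, one can construct in polynomial time an instance of (P1) with a transportation follower and $N(1)=p+1$. Its optimal value is $2$ if the formula is satisfiable, and $R+1$ otherwise.*

*For family (a), $\mu(A)\le5\bigl(2\sum_v|a_v|+1\bigr)$. For family (b), the instance is in route form.*

**Proof.** *Preparation.* Let $W(z)$ be the number of clauses violated by $\delta(z)$. Each clause depends on at most $k\kappa$ of the $z_v$, where $\kappa$ is the locality. Hence the multilinear expansion

$$1-W(z)=\sum_Mf_Mz^M=P^+(z)-P^-(z)$$

has integer coefficients and can be computed in polynomial time. Here

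$$P^+(z)=\sum_{f_M>0}f_Mz^M,\qquad P^-(z)=\sum_{f_M<0}|f_M|z^M,$$

and $M$ may be empty. Put $C=1+\sum_M|f_M|$.

Multiply all $\ell_v$, all $c_M$, $\Xi$ and the selecting vectors by $C$, leaving the $a_v$ unchanged. Before this change $\Phi$ took integer values at selecting vectors. After it, whenever $\xi$ selects $\sigma$,

$$\delta(z)\ne\sigma\quad\Longrightarrow\quad\Phi(z,\xi)\ge\min\Phi(\cdot,\xi)+C. \tag{4}$$

Define

$$\Lambda=C+\sum_v\bigl(|\ell_v|+\Xi\|a_v\|_1\bigr)+\sum_Mc_M,\qquad \varphi^\pm(\xi)=\min_z\bigl[\Phi(z,\xi)-P^\pm(z)\bigr].$$

Taking $z=0$ shows that $\varphi^\pm(\xi)\le0$ for every $\xi$. Also $\varphi^\pm(\xi)\ge-\Lambda$ for $\xi\in[0,\Xi]^p$.

*The instance.* There is a destination with demand $\Lambda+\ell_v$ for each $v\in V$. There are three further destinations: $o$ with demand $\Lambda$, and $o^+,o^-$ with demand $\Lambda+C$ each.

The following sources are called *term sources*. Each has an associated subset of $V$, and they are distinct even when their subsets coincide.

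- For each $v\in V$ there is a *source of $v$*, with set $\{v\}$ and supply $\Lambda$.
- For each $c_M>0$ there is a source with set $M$ and supply $c_M$.
- For each $f_M\ne0$ there is a source with set $M$ and supply $|f_M|$.

There is also a *switch* with supply $\Lambda+1$. Finally, a *dummy* source balances the problem, with supply

$$2\Lambda+C+\sum_v\ell_v-\sum_Mc_M>0.$$

The leader's vector is $X=(x_0,\xi)$. The quantity $x_0$ is shipped from the switch to $o$. One unit of $\xi_i$ meets $a_{vi}$ units of the demand at $v$ when $a_{vi}>0$. It uses $|a_{vi}|$ units from the source of $v$ when $a_{vi}<0$. Balance is preserved because $\sum_va_v=0$.

The follower's routes are classified as follows.

| Route | Slow | Costly |
|---|---|---|
| From a term source with set $M$ to $o$ or to $v\in M$ | no | no |
| From the dummy to any destination | no | no |
| From the switch, or the source of an $f_M>0$, to $o^+$ | yes | no |
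| From the switch, or the source of an $f_M<0$, to $o^-$ | no | yes |
| Every other route | yes | yes |

For family (b), the leader's variables are themselves distinct routes from the last line of the table. These routes are withdrawn from the follower, which gives the route form.

Put $t_i=1$ for all leader variables. Put $t'_j=3$ on slow routes and $t'_j=2$ on the others. Put $g'_j=R$ on costly routes, and let all remaining weights of $G$ and $H$ equal 1.

*Existence of schedules.* Call $X\ge0$ *admissible* if it leaves non-negative supplies and demands. Then $x_0\le\Lambda$, so the switch retains at least one unit. It is claimed that, for admissible $X$,

$$\text{a schedule without slow routes exists}\iff x_0-\Lambda\le\varphi^+(\xi), \tag{5}$$

$$\text{a schedule without costly routes exists}\iff x_0-\Lambda\le\varphi^-(\xi). \tag{6}$$

Consider (5). The dummy can meet whatever demand is left over, so it suffices to ship the other supplies without exceeding any demand. The switch and the sources with $f_M<0$ hold at most $\Lambda+C$ units in all, and can send everything to $o^-$. The remaining term sources cannot reach $o^-$ and must ship into $V\cup\{o\}$.

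By the supply-demand theorem [9], this is possible if and only if every set of destinations has demand at least the total supply of the sources whose permitted routes all end in that set. Every term source has a route to $o$, so only sets containing $o$ need be checked. For the set $\{o\}\cup\{v:z_v=1\}$, the demand minus this supply is

$$\Lambda-x_0+\sum_v(\ell_v-a_v^{\top}\xi)z_v-\sum_Mc_Mz^M-P^+(z)=\Lambda-x_0+\Phi(z,\xi)-P^+(z).$$

This proves (5). The proof of (6) is the same, with $o^+$ and $P^-$ in place of $o^-$ and $P^+$.

The policy $X=0$ is admissible and satisfies (5), so $S$ is non-empty. The full system has non-negative coefficients and no zero column, so $S$ is bounded. The follower's route graph is connected and contains a cycle. Hence $\operatorname{rank}B=m<N(2)$ after one equation is deleted. The bound on $\mu(A)$ is immediate from the columns of $A$.

*The optimal value.* On $S$, the function $F$ equals 2 if no costly route is used, and $R+1$ otherwise. A schedule without costly routes must use the slow route from the switch to $o^+$. It is therefore optimal for the follower exactly when no schedule without slow routes exists. By (5) and (6), the optimal value is 2 if and only if some admissible $X$ satisfies

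$$\varphi^+(\xi)<x_0-\Lambda\le\varphi^-(\xi). \tag{7}$$

If the formula is unsatisfiable, then $W\ge1$ everywhere. Hence $P^+\le P^-$ and $\varphi^+\ge\varphi^-$, so (7) is impossible.

If $\sigma$ satisfies the formula, let $\xi$ select $\sigma$ and put $x_0=\Lambda+\varphi^-(\xi)\in[0,\Lambda]$. This policy is admissible by the choice of $\Lambda$. Let $z$ attain $\varphi^-(\xi)$. Since $0\le P^-\le C-1$, (4) forces $\delta(z)=\sigma$. Thus $W(z)=0$, and

$$\varphi^+(\xi)\le\Phi(z,\xi)-P^+(z)=\varphi^-(\xi)-1.$$

Therefore (7) holds. ∎

SETH [13] states that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT in $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}$ times a polynomial in the length of the formula.

**Theorem 6.** *(a) The decision version of (P1) is NP-complete for $N(1)=2$ and a transportation follower. Unless P = NP, no polynomial algorithm approximates this case within any constant factor.*

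*(b) Under SETH, this case cannot be solved in time $\mu(A)^{1-\varepsilon}L^{O(1)}$ for any $\varepsilon>0$.*

*(c) Under SETH, instances in route form cannot be solved in time $(3-\varepsilon)^{N(1)}L^{O(1)}$ for any $\varepsilon\in(0,2)$.*

*(d) If $B$ is not required to be totally unimodular, the decision version with $N(1)=2$ is NP-complete even when all entries of $A,B,b$ are $0$ or $\pm1$ and all weights are $1$, $2$ or $3$.*

**Proof.** (a) By Theorem 2, an extreme point serves as a certificate, and it is checked by (1). So the problem is in NP. For hardness, apply Theorem 5 with $k=3$ and family (a) with $s=1$. The ratio $(R+1)/2$ can be made larger than any constant.

(b) One may suppose $\varepsilon<1$. Fix $s$ with $(1-\varepsilon)(1+3/s)<1$. Family (a) gives $\mu(A)=O(2^{(1+3/s)\nu})$. The supposed algorithm would decide $k$-SAT, for every fixed $k$, in time $2^{(1-\varepsilon)(1+3/s)\nu}$ times a polynomial. The exponent does not depend on $k$, which contradicts SETH.

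(c) In family (b), $s/\lambda\to\log_23$ as $\lambda\to\infty$. Fix $\lambda$ with $(3-\varepsilon)^{\lambda/s}<2$. Since $N(1)\le\lambda\nu/s+\lambda+1$, the same contradiction follows.

(d) Start from the instance in (a), with $R=2$. Only $b$ and the column of $\xi$ have entries other than 0 and 1. For each $w\in\{\xi,1\}$, introduce a chain of follower variables satisfying

$$\tilde y_0=w,\qquad \tilde y'_l=\tilde y_l,\qquad \tilde y_{l+1}=\tilde y_l+\tilde y'_l.$$

Then $\tilde y_l=2^lw$. Using binary expansions, replace each multiple of $\xi$ and each right-hand side in the original equations by a sum of distinct chain variables, and move these sums to the left. Chains of polynomial length suffice.

Give the new variables the weights $t'=2$ and $g'=h'=1$. They are determined by $X$, and they change none of $G,H,T$. The new equations are triangular in the new variables, so $B$ retains full row rank. ∎

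## 5. ALGORITHM TO FIND AN OPTIMAL SOLUTION OF (P1)

Theorem 2 is now combined with the usual staircase search over two thresholds.

**Step 1.** Form a test set $D$ by Theorem 3. Set $\gamma=\min\Gamma_G$ and $\eta=\max\Gamma_H$.

**Step 2.** For every $\tau\in\Gamma_T$ and $d\in D$, compute $Z(\gamma,\eta,\tau,d)$ if its face is non-empty, and test it by (1). If one of these points is feasible, go to Step 3. Otherwise go to Step 4.

**Step 3.** Record a feasible point found in Step 2. If $\eta=\min\Gamma_H$, go to Step 5. Otherwise lower $\eta$ by one level and return to Step 2.

**Step 4.** If $\gamma=\max\Gamma_G$, go to Step 5. Otherwise raise $\gamma$ by one level and return to Step 2.

**Step 5.** Return a recorded point with the least value of $F$.

**Theorem 7.** *The algorithm returns an extreme point of $S$ which is optimal for (P1), after solving at most $2(2n+1)(n+1)|D|$ linear programs. Its running time is*

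- *$L^{O(1)}$ if $\operatorname{rank}A\le1$;*
- *$\mu(A)L^{O(1)}$ if $B$ is totally unimodular;*
- *$3^{N(1)}L^{O(1)}$ if $[A\ B]$ is totally unimodular;*
- *$\binom{N(2)}{m-1}L^{O(1)}$ if $\operatorname{rank}B=m$.*

**Proof.** Let $\gamma^*,\eta^*$ be the values of $G,H$ at an optimal solution. Initially $\gamma\le\gamma^*$ and $\eta\ge\eta^*$. Suppose these inequalities hold on entering Step 2.

If no feasible point is found, Theorem 2 shows that $\gamma<\gamma^*$. Step 4 then preserves the inequalities and returns to Step 2. If a feasible point is found and $\eta>\eta^*$, Step 3 likewise preserves them and returns to Step 2.

Hence, before the algorithm stops, it finds a feasible point with $\gamma\le\gamma^*$ and $\eta=\eta^*$. This point has $F\le\gamma^*+\eta^*$, and so is optimal.

At most $2n+1$ pairs $(\gamma,\eta)$ are visited. Each requires at most $2(n+1)|D|$ linear programs, all of size polynomial in $L$. An optimal extreme point of such a program can be found in polynomial time [20]. The four bounds now follow from Theorem 3. ∎

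## 6. CONCLUDING REMARKS

(i) Theorems 6 and 7 answer the question left open in [17]. Problem (P1) is polynomially solvable with one leader variable and NP-hard with two. For linear objectives, hardness begins at one variable [22].

(ii) The last bound of Theorem 7 is polynomial when $m$ or $N(2)-m$ is fixed. It is the counterpart of the results in [2, 6, 15] for linear objectives, and it is not claimed to be optimal. The pessimistic version of (P1) has not been treated.

(iii) Theorems 2 and 7 use only the fact that $F$ is a non-decreasing, efficiently computable function of $(G,H)$. They therefore also cover the product $F=GH$ considered in [17].

(iv) The construction shows that ordinary bilevel linear programming is NP-hard with one leader variable even when the follower solves a transportation problem, with forbidden routes and costs in $\{0,-1\}$. To see this, take two copies of the network of Theorem 5 for family (a), both depending on the same $\xi$. Forbid the slow routes in the first copy and the costly routes in the second.

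Give the two variables $x_0$, now denoted $x_0^+$ and $x_0^-$, to the follower, who maximizes their sum. By (5) and (6), his response to any feasible $\xi$ has $x_0^\pm=\Lambda+\varphi^\pm(\xi)$. A leader who minimizes $x_0^+-x_0^-$ can thus obtain a negative value exactly when the formula is satisfiable.

**Example.** For $k\ge1$, let $S$ be given by

$$x_1+y_1+y_3=1,\qquad y_1+y_2=1,\qquad y_{2l+2}+y_{2l+3}=1\quad(l=1,\dots,k),$$

with all variables non-negative. Let $g_1=2$ and $g'_1=3$, and let all other weights of $G$ and $H$ be 1. Let $t_1=1$, $t'_2=3$, and $t'_j=2$ for $j\ne2$.

The least value of $F$ on $S$ is 2. It is attained at $2^k$ extreme points, all with $x_1=y_1=0$ and $y_2=1$. None is feasible for (P1), since at $x_1=0$ the follower prefers $y_1=1$, $y_2=0$. The ranking method of [17] must generate and reject every one of them.

In the algorithm of Section 5, $D=\{1,-1\}$. Step 2 fails at $(\gamma,\eta)=(0,1)$ and at $(1,1)$. At $(2,1)$, the choice $\tau=3$, $d=1$ gives an extreme point with $x_1=y_2=1$, which is feasible. The remaining pairs $(2,0)$ and $(3,0)$ have empty faces. The optimal value $F=3$ is thus found with a number of linear programs independent of $k$.

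## REFERENCES

[1] BALINSKI, M.L. (1970), On a selection problem, **Management Science**, 17, 230-231.

[2] BUCHHEIM, C. AND DUER, L.T. (2026), Parameterized complexity of bilevel linear optimization, arXiv:2612.28938.

[3] CALVETE, H.I. AND GALÉ, C. (1998), On the quasiconcave bilevel programming problem, **Journal of Optimization Theory and Applications**, 98, 613-622.

[4] CALVETE, H.I., GALÉ, C., DEMPE, S. AND LOHSE, S. (2012), Bilevel problems over polyhedra with extreme point optimal solutions, **Journal of Global Optimization**, 53, 573-586.

[5] CARSTENSEN, P.J. (1983), Complexity of some parametric integer and network programming problems, **Mathematical Programming**, 26, 64-75.

[6] DENG, X. (1998), Complexity issues in bilevel linear programming, in: **Multilevel Optimization: Algorithms and Applications**, Kluwer, Dordrecht, 149-164.

[7] DUCA, D.I. AND LUPŞA, L. (2001), Bilevel transportation problems, **Revue d'Analyse Numérique et de Théorie de l'Approximation**, 30, 25-34.

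[8] FISCHER, D., MULUK, K. AND WOEGINGER, G.J. (2022), A note on the complexity of the bilevel bottleneck assignment problem, **4OR**, 20, 713-718.

[9] GALE, D. (1957), A theorem on flows in networks, **Pacific Journal of Mathematics**, 7, 1073-1082.

[10] GASSNER, E. AND KLINZ, B. (2009), The computational complexity of bilevel assignment problems, **4OR**, 7, 379-394.

[11] HAMMER, P.L. (1969), Time minimizing transportation problems, **Naval Research Logistics Quarterly**, 16, 345-357.

[12] HAMMER, P.L., HANSEN, P. AND SIMEONE, B. (1984), Roof duality, complementation and persistency in quadratic 0-1 optimization, **Mathematical Programming**, 28, 121-155.

[13] IMPAGLIAZZO, R. AND PATURI, R. (2001), On the complexity of k-SAT, **Journal of Computer and System Sciences**, 62, 367-375.

[14] JEROSLOW, R.G. (1985), The polynomial hierarchy and a simple model for competitive analysis, **Mathematical Programming**, 32, 146-164.

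[15] KETKOV, S.S. AND PROKOPYEV, O.A. (2025), On the complexity of bilevel linear and quadratic programs in fixed dimensions, preprint.

[16] LOKSHTANOV, D., MARX, D. AND SAURABH, S. (2018), Known algorithms on graphs of bounded treewidth are probably optimal, **ACM Transactions on Algorithms**, 14 (2), Article 13.

[17] MATHUR, K. AND PURI, M.C. (1994), A bilevel linear programming problem with bottleneck objectives, **Opsearch**, 31 (3).

[18] McCORMICK, S.T. (1996), Submodular containment is hard, even for networks, **Operations Research Letters**, 19, 95-99.

[19] RHYS, J.M.W. (1970), A selection problem of shared fixed costs and network flows, **Management Science**, 17, 200-207.

[20] SCHRIJVER, A. (1986), **Theory of Linear and Integer Programming**, John Wiley, Chichester.

[21] SONIA, KHANDELWAL, A. AND PURI, M.C. (2008), Bilevel time minimizing transportation problem, **Discrete Optimization**, 5, 714-723.

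[22] SUGISHITA, N. AND CARVALHO, M. (2025), Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.
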